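# Escape Rate and the Exact Loss of Universal Hypothesis Testing for Continuous Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal test decides whether data come from a known source or from an unknown one. For i.i.d. sources and for finite-state Markov chains, one test attains against every alternative the type II error exponent of the best test that knows the alternative. This paper shows that the principle fails for Markov sources on the real line, and determines the loss. Consider stationary first-order sources with continuous positive densities, and a type I exponent $\eta>0$. The largest fraction of the informed exponent that one test can guarantee against all such alternatives is $\max\{0,1-\eta/\kappa\}$. Here $\kappa$ is the escape rate of the null source, the exponential cost of staying far from the origin. An optimal universal test therefore exists if and only if $\kappa=\infty$. A second theorem treats a nonatomic i.i.d. null and mixing Markov alternatives whose densities may be discontinuous. For each alternative, it gives the best exponent that can be guaranteed over all measure-preserving relabelings of the alphabet.

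## I. Introduction

The Kullback-Leibler divergence (KLD) governs the error exponents of hypothesis testing. Hoeffding [1] discovered that on a finite alphabet these exponents can be reached without knowing the alternative. Under a constraint on the type I exponent, thresholding the empirical KLD is as good as the Neyman-Pearson (NP) test, against all alternatives at once.

Whether this survives on a continuous alphabet has been studied for decades. Zeitouni and Gutman [2] obtained a smoothed form of optimality. Yang and Chen [3] traced the difficulty to the discontinuity of the KLD: a distribution can be close to the null in the Lévy metric and far from it in divergence. They recovered optimality by enlarging the null to a Lévy ball. For i.i.d. data the difficulty can also be bypassed. Tusnády [4] attained the optimal exponent with suitably refining partitions, and Zhu, Chen, Chen and Yang [5] did so at a fixed significance level with kernel tests.

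For sources with memory, Hoeffding's theorem was extended to finite Markov chains by Boza [6] and Natarajan [7]; see [8] for recent sequential results. These arguments do not carry over to the real line. As Ryabko and Astola [9] note, quantization destroys the Markov property.

This paper shows that, with memory, the obstruction described in [3] cannot be bypassed. An i.i.d. sample pays an unbounded price per symbol for visiting a sufficiently small set. A Markov source may remain in such a set at a bounded price, and there the alternative can differ from the null on a scale that the test has not yet resolved. We determine the resulting loss in two settings.

- For stationary sources with continuous positive densities, one test attains the fraction $\max\{0,1-\eta/\kappa\}$ of the informed exponent against every alternative, and no test guarantees a larger fraction (Theorem IV.2). Thus Hoeffding's theorem holds for a Gaussian autoregression. It fails at every $\eta>0$ when the noise is Student distributed and the coefficient is nonzero.
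- For a nonatomic i.i.d. null and any mixing Markov alternative with a density, we find the exact exponent that can be guaranteed over all relabelings of that alternative (Theorem IV.3). The loss can be almost total, and enlarging the null to a Lévy ball does not remove it (Corollary IV.4).

Measuring a universal test by a fraction of the informed exponent follows Feder and Merhav [10]. The proofs use the Donsker-Varadhan rate function [11], the weak convergence method [12], drift and small-set arguments [13], and Brown's approximation of Markov operators [14]. Rates of escape are familiar from the study of essential spectral radii [15]. To our knowledge, their role in universal testing is new.

Section II fixes the testing problem. Section III introduces the escape rate and computes it for autoregressions. Section IV presents the two theorems, and Section V concludes. The longer proof is in the Appendix.

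## II. Preliminaries

### A. Markov sources and the KLD rate

Logarithms are natural. A *source* $P$ is the law of a stationary first-order Markov chain $X_1,X_2,\dots$ on $\mathbb R$, with transition law $P(x,\cdot)$ and marginal $\pi$. We also write $\pi$ for the marginal density, and $\pi(f)$ for $\int f\,d\pi$. The pair $(X_t,X_{t+1})$ is the $t$-th *step*.

**Definition 1.** A source is *regular* if it has a transition density $p(x,y)$ and a marginal density $\pi(x)$, with respect to Lebesgue measure, that are continuous and strictly positive.

For a regular source, Dini's theorem gives, for every $b$,

$$\lim_{M\to\infty}\ \sup_{|x|\le b}P(x,\{|y|>M\})=0.\tag{1}$$

Let $\nu$ be a distribution on $\mathbb R^2$ with both marginals equal to $\nu_1$. Its *KLD rate* is $\bar D(\nu\|P)=D(\nu\|\nu_1\otimes P)$, which is convex in $\nu$. For bounded $g$, put

$$Pe^g(x)=\int e^{g(x,y)}P(x,dy),\qquad g_P(x,y)=g(x,y)-\log Pe^g(x).$$

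Fix a countable, uniformly dense subset $\mathcal G$ of the nonnegative continuous functions on $\mathbb R^2$ with compact support. Then

$$\bar D(\nu\|P)=\sup_{g\in\mathcal G}\int g_P\,d\nu.\tag{2}$$

To see this, recall that $D(\nu\|\mu)=\sup_g\{\nu(g)-\log\mu(e^g)\}$, over either bounded measurable or bounded continuous $g$ [12]. Inserting $g_P$ gives "$\ge$" in (2). For "$\le$", apply Jensen's inequality to $\int\log Pe^g\,d\nu_1$, and reduce to $\mathcal G$ by adding a constant and cutting off.

### B. Universal hypothesis testing

A test $\phi$ is a sequence of Borel maps $\phi_n:\mathbb R^n\to[0,1]$, giving the probability of rejecting the null $P$. Against an alternative $Q$, its errors are $\alpha_n=\mathbb E_P\phi_n$ and $\beta_n=\mathbb E_Q(1-\phi_n)$. As in [3], the exponents are

$$J^P(\phi)=\liminf_n-\tfrac1n\log\alpha_n,\qquad I^Q(\phi)=\liminf_n-\tfrac1n\log\beta_n.$$

The benchmark is the *informed exponent*

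$$E^*(\eta,Q)=\sup\{I^Q(\phi):J^P(\phi)>\eta\},$$

in which the test may depend on $Q$. A test is *universally optimal* for a class of alternatives if $J^P(\phi)\ge\eta$ and $I^Q(\phi)\ge E^*(\eta,Q)$ for every $Q$ in the class. The strict inequality in the benchmark is the convention of [3]. The gaps found below do not depend on it.

## III. Escape Rate

### A. The escape rate and a moment bound

**Definition 2.** The *escape rate* of a regular source is

$$\kappa(P)=\lim_{M\to\infty}\liminf_{n}-\frac1n\log P\big(\text{the first $n$ steps all lie outside }[-M,M]^2\big)\in[0,\infty].$$

The limit exists by monotonicity. The next lemma shows that time spent far from the origin counts as evidence against $P$, at any rate below $\kappa$, and that this evidence *adds* to the evidence collected near the origin. Define

$$W_n(g,c,M)=\exp\sum_{t=1}^{n-1}\Big[g_P(X_t,X_{t+1})+c\,1\{|X_t|>M\}\Big].$$

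**Lemma III.1.** *Let $P$ be regular, let $g\ge0$ be continuous with compact support, and let $0<c<\kappa(P)$ and $\epsilon>0$. There is an integer $M$ such that $\mathbb E_PW_n(g,c,M)\le2(1+\epsilon)^{n}$ for all $n$.*

*Proof.* Choose a compact interval $K$ such that $K^2$ contains the support of $g$ and the first $k$ steps all lie outside $K^2$ with probability at most $Ce^{-c'k}$, for some $c'>c$. Put

$$Tf(x)=\int p(x,y)1\{(x,y)\notin K^2\}f(y)\,dy,\qquad U=H\sum_{k\ge0}e^{ck}\,T^k1_{\{|x|>M\}},$$

where $H=e^c(1+\epsilon)/\epsilon$. Then $TU\le e^{-c}U$, and $U\ge H$ on $\{|x|>M\}$. By dominated convergence,

$$\pi(U)\le H\sum_ke^{ck}\min\{Ce^{-c'k},\pi(|x|>M)\}\to0\qquad(M\to\infty).$$

Let $C'$ be the maximum of $p(x,y)e^{g(x,y)}/\pi(y)$ on $K^2$. Fix $M$ with $\pi(U)\le\min\{1,\epsilon/C'\}$, and let $V=1+U$. Since $g=0$ outside $K^2$ and $Pe^g\ge1$,

$$\int p(x,y)e^{g(x,y)}V(y)\,dy\le Pe^g(x)+TU(x)+\epsilon\le Pe^g(x)\big(1+\epsilon+e^{-c}U(x)\big).$$

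The last bracket is at most $(1+\epsilon)V(x)$. When $|x|>M$, the choice of $H$ makes it at most $(1+\epsilon)e^{-c}V(x)$. Hence $\mathbb E_P[W_{n+1}V(X_{n+1})]\le(1+\epsilon)\mathbb E_P[W_nV(X_n)]$. The claim follows from $V\ge1$ and $\pi(V)\le2$. ∎

### B. Discussions

The condition $\kappa=\infty$ is equivalent to exponential tightness of the empirical distribution. The latter means that, for each $\theta>0$, spending a fraction $\theta$ of the time outside $[-M,M]$ has an exponential cost that tends to infinity with $M$. One direction is Lemma III.1 with $g=0$. The other holds because a step outside $[-M,M]^2$ has a coordinate outside $[-M,M]$.

A regular i.i.d. source has $\kappa=\infty$, since its odd-numbered steps are independent. With memory, a single large innovation can keep the source away for a long time.

**Lemma III.2.** *Let $X_t=aX_{t-1}+Z_t$ be stationary, with $0<|a|<1$. Suppose that the i.i.d. noise has a bounded, continuous, positive density and that $\mathbb E\log^+|Z|<\infty$. Then the source is regular, and*

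$$\kappa=r_0\log(1/|a|),\qquad r_0=\sup\{r\ge0:\mathbb E|Z|^r<\infty\}.$$

*Proof.* Regularity follows by bounded convergence.

Let $0<r<r_0$, $V(x)=1+|x|^r$ and $|a|^r<u<1$. There is $b$ such that $\mathbb EV(ax+Z)\le uV(x)$ for $|x|>b$. For $|x|\le b$, the expectation $\mathbb E[V(ax+Z);|ax+Z|>M]$ tends to zero uniformly as $M\to\infty$. Thus, for large $M$, the kernel $T$ restricted to steps outside $[-M,M]^2$ satisfies $TV\le uV$. Since $\pi(V)<\infty$, we get $\kappa\ge\log(1/u)$. This proves the lower bound.

Now let $r>r_0$ and $\epsilon>0$. There are arbitrarily large $z$ with $\Pr(|Z|>z)\ge z^{-r}$. For such a $z$, let $n$ be the largest integer with $|a|^nz\ge2e^{\epsilon n}$. Write $X_t=a^{t-1}Z_1+Y_t$, where $(Y_t)$ is independent of $Z_1$. We have

$$\max_{t\le n}|Y_t|\le|X_0|+\max_{2\le t\le n}|Z_t|/(1-|a|).$$

By the logarithmic moment, this is at most $e^{\epsilon n}$ with probability tending to one. Hence $\min_{t\le n}|X_t|\ge e^{\epsilon n}$ with probability at least $z^{-r}/2$. It follows that $\kappa\le r(\log(1/|a|)+\epsilon)$. ∎

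## IV. Universal Hypothesis Testing for Markov Sources

### A. Review of the informed test

We need the following change-of-measure bound. The argument is standard.

**Lemma IV.1.** *For regular $P$ and $Q$,*

$$E^*(\eta,Q)\le\inf\{\bar D(\nu\|Q):\bar D(\nu\|P)\le\eta\}.$$

*Proof.* Let $J^P(\phi)>\eta$, and let $\nu$ be feasible with $\bar D(\nu\|Q)<\infty$. Then $\nu$ has a density.

By continuity, $|\log p(x,y)|+|\log q(x,y)|\le\omega(|x|)+\omega(|y|)$ for some increasing $\omega$. Take a bounded positive density $f$ with $\int f(x)\omega(|x|)\,dx<\infty$. Then $f\otimes f$ has finite KLD rate with respect to both sources.

Fix $\epsilon>0$ with $\eta+2\epsilon<J^P(\phi)$. Mixing $\nu$ with a small multiple of $f\otimes f$ gives, by convexity, a law $\nu'$ with a positive density whose two rates exceed those of $\nu$ by at most $\epsilon$. The stationary chain with step law $\nu'$ is ergodic. Under it, the normalized log likelihood ratios against $P$ and $Q$ converge almost surely to these two rates. Therefore

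$$1-o(1)\le e^{n(\eta+2\epsilon)}\alpha_n+e^{n(\bar D(\nu\|Q)+2\epsilon)}\beta_n.$$

The first term vanishes, so $I^Q(\phi)\le\bar D(\nu\|Q)+2\epsilon$. ∎

### B. Regular sources

Enumerate the triples $(g,c,M)$ with $g\in\mathcal G$, $c$ a positive rational and $M$ a positive integer. Let $W_n^{(i)}$ be the statistic of the $i$-th triple. The test $\phi^*$ rejects when

$$\max_{i\le n}\ \frac1n\log\frac{W_n^{(i)}}{\mathbb E_PW_n^{(i)}}\ \ge\ \eta.\tag{3}$$

In view of (2), this is a regularized empirical KLD rate together with a charge for time spent far away.

**Theorem IV.2.** *Let $P$ be regular with escape rate $\kappa$, and let $\eta>0$. Put $\xi=\max\{0,1-\eta/\kappa\}$, with $\xi=0$ if $\kappa=0$ and $\xi=1$ if $\kappa=\infty$.*

1. *$J^P(\phi^*)\ge\eta$. If $\eta<\kappa$, then $I^Q(\phi^*)\ge\xi\,E^*(\eta,Q)$ for every regular $Q$.*
2. *Suppose $\kappa<\infty$. For every test with $J^P(\phi)\ge\eta$ and every $\xi'>\xi$, there is a regular $Q$, with the same marginal as $P$, such that $I^Q(\phi)<\xi'E^*(\eta,Q)$.*

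*In particular, a universally optimal test for the regular alternatives exists if and only if $\kappa=\infty$.*

*Proof.* **1)** Markov's inequality gives $\alpha_n\le ne^{-n\eta}$.

Suppose $I=I^Q(\phi^*)<\infty$, and pass to a subsequence on which $-\frac1n\log\beta_n\to I$. Let $\mu_n$ be the law of a uniformly chosen step among the first $n-1$, under $Q$ conditioned on acceptance. For bounded $g$, the variable $\exp\sum_{t<n}g_Q(X_t,X_{t+1})$ has $Q$-mean one. Jensen's inequality thus gives

$$\limsup\int g_Q\,d\mu_n\le I.\tag{4}$$

Along a further subsequence, $\mu_n$ converges weakly to a law $\mu$ on $(\mathbb R\cup\{\infty\})^2$, where $\infty$ is the point of the one-point compactification. The two marginals of $\mu$ are equal.

Apply (4) to $g=h\,1\{|x|\le b,|y|>M\}$. By (1), $Qe^g\le2$ for large $M$. Hence $\mu(\{|x|<b\}\times\{\infty\})\le(I+\log2)/h$ for all $b$ and $h>0$. So $\mu(\mathbb R\times\{\infty\})=0$, and equality of the marginals gives $\mu(\{\infty\}\times\mathbb R)=0$. We can therefore write

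$$\mu=(1-\theta)\nu+\theta\,\delta_{(\infty,\infty)},$$

where $\nu$ is a law on $\mathbb R^2$ with equal marginals.

For $g\in\mathcal G$, both $g_P$ and $g_Q$ extend continuously to the compactified square and vanish at $(\infty,\infty)$. Fix such a $g$, a rational $c\in(0,\kappa)$ and $\epsilon>0$, and take $M$ from Lemma III.1. For large $n$, acceptance implies $\log W_n(g,c,M)\le n(\eta+\epsilon)+\log2$. Averaging and passing to the limit gives

$$(1-\theta)\int g_P\,d\nu+c\theta\le\eta+\epsilon.$$

Taking $g$ near zero shows that $\theta\le\eta/\kappa<1$. By (2),

$$(1-\theta)\bar D(\nu\|P)+\theta\eta\le\eta,$$

because $c$ may be taken larger than $\eta$. Thus $\bar D(\nu\|P)\le\eta$. Finally, (2), (4) and Lemma IV.1 yield

$$I\ge(1-\theta)\bar D(\nu\|Q)\ge\xi\,E^*(\eta,Q).$$

**2)** Choose $\theta,s\in(0,1)$ with $\theta\kappa<\eta$ and $(1-\theta)/s<\xi'$. For each $\delta\in(0,1/4)$ we construct a regular $Q$ with

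$$E^*(\eta,Q)\ge s\log\tfrac1\delta-\eta-1-\log5,\qquad I^Q(\phi)\le(1-\theta)\log\tfrac1\delta+\eta.\tag{5}$$

A small $\delta$ then proves the claim.

*The form of the alternative.* Define $\zeta$ by $(3\zeta)^{1-s}=\delta^s$. Let $w\ge0$ be smooth and $1$-periodic with mean one, vanishing outside a periodic set $\Theta$ that consists of one interval of length $\zeta$ per period. Let $\Phi$ be periodic with $\Phi''=w-1$. Put $j(x,y)=\pi(x)p(x,y)$, and choose a smooth $m$ with $(1-3\delta)j\le m\le(1-2\delta)j$.

Write $z=(x,y)$ and $|z|=\max\{|x|,|y|\}$. Radii $M_0=0$, $M_{i+1}\ge M_i+2$, and frequencies $N_i$ will be chosen below. Set $\psi_0=0$. For $i\ge1$, let $\psi_i$ be a smooth $[0,1]$-valued cutoff equal to $1$ on $|z|\le M_i$ and to $0$ on $|z|\ge M_i+1$.

The functions $m_i=(\psi_{i+1}-\psi_i)m$, $i\ge0$, are nonnegative and sum to $m$. Each is supported in $A_i=\{M_i\le|z|\le M_{i+1}+1\}$, and no point lies in more than two of the $A_i$. Define

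$$\Delta_i=-N_i^{-2}\,\partial_x\partial_y\big[m_i\,\Phi(N_i(x-y))\big]=m_i\big(w(N_i(x-y))-1\big)+e_i.$$

The remainder $e_i$ is supported in $A_i$ and is uniformly $O(1/N_i)$. As a mixed derivative of a compactly supported function, $\Delta_i$ integrates to zero in each variable separately.

We require $N_i$ to be so large that $|e_i|\le2^{-i-1}\delta j$ and, for every $x$,

$$P\big(x,\{y:(x,y)\in A_i,\ N_i(x-y)\in\Theta\}\big)\le\zeta P\big(x,\{y:(x,y)\in A_i\}\big)+2^{-i-1}\zeta.\tag{6}$$

This is possible because $p$ is uniformly continuous on $A_i$, and each section of $A_i$ consists of at most two intervals.

Let $r=1+\sum_i\Delta_i/j$ and $q=pr$. The function $r$ is continuous, bounded and at least $\delta$. Since $\sum_i|\Delta_i|$ is at most a multiple of $j$, both marginals of $jr$ equal $\pi$. So $q$ defines a regular source $Q$ with marginal $\pi$.

*The informed test.* Outside the set $S=\bigcup_i\{z\in A_i:N_i(x-y)\in\Theta\}$ we have $r\le4\delta$. By (6), a step from any $x$ lies in $S$ with $P$-probability at most $3\zeta$. Hölder's inequality gives

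$$\int p(x,y)r(x,y)^s\,dy\le(4\delta)^s+(3\zeta)^{1-s}\le5\delta^s.$$

Reject when the likelihood ratio $L_n=\prod_{t<n}r(X_t,X_{t+1})$ exceeds $e^{n(\eta+1)}$. The type I exponent is at least $\eta+1$. The type II error is at most

$$e^{n(\eta+1)(1-s)}\,\mathbb E_PL_n^s\le e^{n(\eta+1)}(5\delta^s)^{n-1}.$$

This proves the first half of (5).

*Choice of the radii and frequencies.* Fix $\eta'\in(\theta\kappa,\eta)$. Set $M_1=2$ and choose $N_0$ as required above. Suppose $M_i$ has been chosen, with $i\ge1$.

Let $H_n$ be the event that the first $u=\lceil\theta n\rceil$ steps satisfy $|z|>M_i+1$. By Definition 2, $P(H_n)\ge e^{-n\eta'}$ for infinitely many $n$. Since $J^P(\phi)>\eta'$, we can fix $n=n_i>i$, with $u<n$, such that $\mathbb E_P[(1-\phi_n)1_{H_n}]\ge\frac12e^{-n\eta'}$. Then choose $M_{i+1}\ge M_i+2$ so large that

$$F=(1-\phi_n)\,1_{H_n}\,1\{\max_{t\le n}|X_t|\le M_{i+1}\}\quad\text{satisfies}\quad\mathbb E_PF\ge\tfrac14e^{-n\eta'}.$$

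Where $F>0$, each of the first $u$ steps has $r=1+\Delta_i/j$, whatever the other frequencies are. Therefore

$$\beta_n\ge\delta^{\,n-u}\ \mathbb E_P\Big[F\prod_{t\le u}(1+\Delta_i/j)(X_t,X_{t+1})\Big].\tag{7}$$

As $N_i\to\infty$, the expectation in (7) tends to $\mathbb E_PF$. Indeed, the remainders $e_i/j$ vanish uniformly. After expanding the product, every other term integrates a fixed $L^1$ function against $\prod_{t\in B}(w-1)(N_i(x_t-x_{t+1}))$, for a nonempty set $B$. The differences $x_t-x_{t+1}$ are linearly independent and $w-1$ has mean zero. Such a term therefore tends to zero by the Riemann-Lebesgue lemma for periodic functions.

Choose $N_i$ so large that the earlier requirements hold and the expectation in (7) is at least $\frac12\mathbb E_PF$. Then $\beta_{n_i}\ge\frac18\delta^{(1-\theta)n_i}e^{-n_i\eta'}$ for all $i\ge1$. This proves the second half of (5). ∎

Three features distinguish Theorem IV.2 from its i.i.d. and finite-state predecessors.

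- Optimality depends on the null. For the autoregressions of Lemma III.2, a universally optimal test exists exactly when the noise has moments of all orders. For Student noise with $d$ degrees of freedom, the best fraction is $\max\{0,1-\eta/(d\log(1/|a|))\}$.
- When $\eta\ge\kappa$, no test guarantees any positive fraction of the informed exponent.
- The loss does not come from irregular alternatives. The source in part 2 has the marginal of the null, and its step density differs from that of the null by a smooth function.

### C. Discontinuous alternatives

We now return to the null of [3], an i.i.d. source with a continuous distribution function $P_0$. Applying $P_0$ to each observation, we may assume that the null distribution is Lebesgue measure $\lambda$ on $[0,1]$.

Let $\mathcal M$ be the class of sources on $[0,1]$ that have measurable densities $\pi(x)$ and $q(x,y)$ and are *mixing*, in the sense that

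$$\iint\pi(x)\,|q^{(N)}(x,y)-\pi(y)|\,dx\,dy\to0.$$

Here $q^{(N)}$ is the $N$-step transition density. No rate of convergence is assumed. Let $q_n$ be the density of $(X_1,\dots,X_n)$. For $\rho>0$, define Gallager's function and the *trapping rate* by

$$E_0(\rho)=\liminf_n-\frac{1+\rho}{n}\log\int q_n^{1/(1+\rho)},$$

$$\gamma(Q)=\lim_{\epsilon\downarrow0}\ \liminf_n-\frac1n\log\sup_{\pi(A)\le\epsilon}Q(X_1,\dots,X_n\in A).$$

A *relabeling* is an invertible $\lambda$-preserving map $\sigma$ of $[0,1]$, modulo null sets. Relabelings form a Polish group in which $\sigma_k\to\sigma$ means $\lambda(\sigma_kB\,\triangle\,\sigma B)\to0$ for every Borel set $B$ [16]. Let $Q^\sigma$ be the law of $(\sigma X_t)$. Relabeling preserves the null, the class $\mathcal M$, and the quantities $E^*$, $E_0$ and $\gamma$. So an informed observer finds all the $Q^\sigma$ equally easy to detect.

Let $\phi^\circ$ be Hoeffding's test on quantized blocks. For $n\ge4$, put $k=\lfloor(\frac12\log_2n)^{1/2}\rfloor$. Keep the first $k$ binary digits of each observation, and form $\lfloor n/k\rfloor$ consecutive blocks of length $k$. Reject when the empirical distribution of the blocks has KLD at least $k\eta$ from the uniform distribution.

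**Theorem IV.3.** *Let the null be i.i.d. with distribution $\lambda$, let $\eta>0$ and $Q\in\mathcal M$, and put*

$$E^\circ(\eta,Q)=\sup_{\rho>0}\big[\min\{E_0(\rho),\gamma(Q)\}-\rho\eta\big].$$

1. *$E^*(\eta,Q)=\sup_{\rho>0}[E_0(\rho)-\rho\eta]$.*
2. *$J^P(\phi^\circ)\ge\eta$ and $I^Q(\phi^\circ)\ge E^\circ(\eta,Q)$.*
3. *If $\gamma(Q)<\infty$, then every test with $J^P(\phi)\ge\eta$ satisfies $I^{Q^\sigma}(\phi)\le E^\circ(\eta,Q)$ for all $\sigma$ in a dense $G_\delta$ set of relabelings.*

The universal exponent is thus the informed one with Gallager's function capped at $\gamma$. The two agree for all $\eta>0$ exactly when $\gamma\ge\sup_\rho E_0(\rho)$. For i.i.d. alternatives $\gamma=\infty$, which explains why no loss appears in that case.

The proof is in the Appendix, and runs as follows.

1. Long runs of steps with a large transition density are improbable, at any rate below $\gamma$ (Lemma A.1).
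2. Cutting the trajectory at the other steps decouples it, which gives part 2 (Lemma A.2).
3. Stretches of trajectory that confuse the two hypotheses can be joined at negligible cost (Lemmas A.3 and A.4).
4. One kind of stretch confuses even an informed test (Lemma A.5). A second kind stays in a small set, at cost $\gamma$, and looks like null data after relabeling (Lemma A.6).
5. Convex duality and Baire's theorem give parts 1 and 3.

**Corollary IV.4.** *Let $\phi$ be any test with $J^P(\phi)>0$, and let $B>0$. There is $Q\in\mathcal M$ with marginal $\lambda$ such that $I^Q(\phi)\le1/B$. Yet some test has type II exponent at least $B$ against $Q$, and type I exponent at least $B$ uniformly over all i.i.d. sources.*

*Proof.* Partition $[0,1]$ into levels $L_i$ with $\lambda(L_i)=(1-b)b^i$, $i\ge0$. From $L_i$, move to a uniform point of $L_{i+1}$ with probability $b$, and to a uniform point of $L_0$ otherwise. This source is mixing and has marginal $\lambda$. The sets $\bigcup_{i\ge i_0}L_i$ show that $\gamma\le\log(1/b)$. By Theorem IV.3, some relabeling of the source has $I^Q(\phi)\le\log(1/b)$.

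An informed test undoes the relabeling. It rejects when the levels follow the transition rule and $L_0$ is visited at most $\epsilon n$ times. Its type II error is at most $2^n(1-b)^{\epsilon n}$.

Given the first level, at most $2^{n-1}$ level sequences are rejected, and each uses every level at most $\epsilon n+1$ times. Under any i.i.d. source, a sequence of length $n-1$ with counts $n_i$ has probability at most $\prod_i(n_i/(n-1))^{n_i}$. So the type I error is at most $(2(\epsilon n+1)/(n-1))^{n-1}$. Choose $\epsilon$ small, and then $b$ close to one. ∎

In particular, the gap remains when the null is enlarged to a Lévy ball of i.i.d. sources, as in [3].

## V. Conclusion

On the real line, memory makes universality costly at the level of error exponents. For regular sources the best guaranteed fraction of the informed exponent is $\max\{0,1-\eta/\kappa\}$, so Hoeffding's theorem holds exactly for exponentially tight nulls. For a nonatomic i.i.d. null and mixing alternatives with measurable densities, the exponent that can be guaranteed over all relabelings is obtained by capping Gallager's function at the trapping rate.

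Both theorems concern first-order sources with densities. Since the exponents are lower limits, the converses exhibit the loss along infinitely many sample sizes, and we do not claim it for all large sample sizes. Sources of higher order, and sources with singular transitions, remain open.

## Appendix A. Proof of Theorem IV.3

Write $\gamma=\gamma(Q)$, $s=1/(1+\rho)$ and $Z_\ell=\int q_\ell^s\le1$. The function $q_\ell^s/Z_\ell$ has integral one, and

$$\mathbb E_Q\big(q_\ell^s/Z_\ell\big)^{-\rho}=Z_\ell^{1+\rho}.\tag{8}$$

Given $M\ge1$, call a step $(x,y)$ *wild* if $q(x,y)>M\pi(y)$.

**Lemma A.1.** *If $0<c<\gamma$, there is $M$ such that, for every $\tau\ge0$, the first $\tau$ steps are all wild with probability at most $2e^{-c\tau}$.*

*Proof.* There are $c'>c$, $\epsilon\in(0,1)$ and $C\ge1$ such that $Q(X_1,\dots,X_k\in A)\le Ce^{-c'k}$ for all $k$, whenever $\pi(A)\le\epsilon$.

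Let $T$ be the transition kernel restricted to wild steps. Then $\zeta_M=\pi(T1)\to0$ as $M\to\infty$. Fix $M$ with

$$2\sum_{k\ge0}e^{c(k+1)}\min\{\zeta_M,Ce^{-c'k}\}\le\epsilon.$$

Put $G_N=\sum_{k=0}^Ne^{ck}T^k1$ and $G_{-1}=0$. We show by induction that $\pi(G_N)\le1+\epsilon$, which proves the lemma. The case $N=0$ is clear.

If the bound holds for $N$, then $A=\{G_N>2\}$ has $\pi(A)\le\epsilon$. For $0\le m\le N$ we have $G_m\le2+e^c1_ATG_{m-1}$. Iteration gives $G_N\le2\sum_ke^{ck}(1_AT)^k1$. Hence

$$\pi(G_{N+1})=1+e^c\pi(TG_N)\le1+2\sum_ke^{c(k+1)}\pi\big(T(1_AT)^k1\big).$$

The event measured in the $k$-th term requires a wild first step and $k$ consecutive visits to $A$. Its probability is at most $\min\{\zeta_M,Ce^{-c'k}\}$, which completes the induction. ∎

**Lemma A.2.** *Part 2 of the theorem holds.*

*Proof.* The block alphabet has $2^{k^2}\le\sqrt n$ letters. The method of types gives $\alpha_n\le(n+1)^{\sqrt n}e^{-(n-k)\eta}$, so $J^P(\phi^\circ)\ge\eta$.

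Fix $\rho$ and $0<c<\min\{E_0(\rho),\gamma\}$. It suffices to prove $I^Q(\phi^\circ)\ge c-\rho\eta$. Choose $M$ from Lemma A.1, and $C\ge1$ with $Z_\ell^{1+\rho}\le\frac12Ce^{-c\ell}$ for all $\ell$.

Fix an integer $L$. For $\ell\le L$, let $F_\ell$ be the conditional expectation of $1+q_\ell^s/Z_\ell$ on a dyadic grid. Then $F_\ell\ge1$ and $\int F_\ell=2$. If the grid is fine enough, (8) and bounded convergence give

$$\mathbb E_QF_\ell^{-\rho}\le Ce^{-c\ell}.\tag{9}$$

A *scheme* is a family of integer intervals in $[1,n]$, of lengths at most $L$, whose left endpoints are at least $L$ apart. Let $S_n$ be the maximum over schemes of $\prod_IF_{|I|}(X_I)$. Any $L$ consecutive times contain at most one left endpoint, so $\mathbb E_PS_n\le(1+2L^2)^{\lceil n/L\rceil}$.

*On acceptance, $S_n$ is small.* At most $n/k+k=o(n)$ intervals of a scheme fail to lie within one block, and the $F_\ell$ are bounded. Hence $\log S_n$ is at most $o(n)$ plus the sum of $\log S_k$ over the blocks. For large $n$, $S_k$ is a function of the quantized block. By the variational formula for the KLD, the average of $\log S_k$ over the blocks is at most the empirical KLD plus $\log\mathbb E_PS_k$. Thus acceptance implies

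$$\log S_n\le n\Big(\eta+\frac{\log(1+2L^2)}L\Big)+o(n).\tag{10}$$

*Under $Q$, $S_n$ is large.* Call a time $t$ *fresh* if $t\in\{1,n+1\}$ or the step into $X_t$ is not wild. Set $a_1=1$. Let $b_i$ be the last fresh time not exceeding $a_i+L$, and let $a_{i+1}$ be the next fresh time after $b_i$. Stop on reaching $n+1$.

The intervals $[a_i,b_i)$ and $[b_i,a_{i+1})$ partition $[1,n]$. The nonempty intervals of the first kind form a scheme, and all steps inside an interval of the second kind are wild. There are at most $(1+L(L+1))^{\lceil n/L\rceil}$ possible patterns $(a_i,b_i)_i$.

Every interval starts at a fresh time. So, on the event of a given pattern,

$$q_n(x)\le M^{2\lceil n/L\rceil}\prod_Iq_{|I|}(x_I),$$

where the product runs over the intervals of both kinds. Integrate $S_n^{-\rho}$ against this bound, using (9) for the first kind and Lemma A.1 for the second. Summing over patterns gives

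$$\mathbb E_QS_n^{-\rho}\le\big[2CM^2e^c(1+L(L+1))\big]^{\lceil n/L\rceil}e^{-cn}.$$

With (10) and Markov's inequality, this yields $I^Q(\phi^\circ)\ge c-\rho\eta-O(L^{-1}\log L)$. Since $C$ and $M$ do not depend on $L$, we may let $L\to\infty$. ∎

For the converse, put $\Sigma=\{\pi>0\}$ and $\tilde q=\min\{q,1\}$. On $\Sigma$, the measures $\pi$ and $\lambda$ are equivalent.

**Lemma A.3.** *For every $\zeta>0$ there are $K\subset\Sigma$, $N\ge2$ and $c\in(0,1)$ such that $\lambda(\Sigma\setminus K)\le\zeta$, $\pi\le1/c$ on $K$, and $\tilde q^{(N)}\ge c$ on $K\times K$.*

*Proof.* The kernels $\tilde q^{(N)}$ and $q^{(N)}$ have the same zeros. By mixing, we can choose $N_1$ and $c_1>0$ so that $D=\{\tilde q^{(N_1)}<c_1\}\cap\Sigma^2$ has arbitrarily small measure.

Remove from $\Sigma$ the points whose row or column in $D$ has measure above $\lambda(\Sigma)/3$, and the points where $\pi$ is large. This can be done at a total cost of at most $\zeta$. For any two remaining points, $\tilde q^{(2N_1)}(x,y)\ge c_1^2\lambda(\Sigma)/3$. ∎

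Fix such a $K$, and a Markov kernel $W$ that preserves $\lambda$. A *piece* of length $\ell$ is a probability density $R$ on $[0,1]^\ell$ under which the first and last coordinates lie in $K$. Let $RW$ be its density after each coordinate is passed independently through $W$. The piece has *costs* $(a,b)\in[0,\infty)^2$ if

$$RW\le e^{a\ell}\qquad\text{and}\qquad R\le e^{b\ell}q_\ell.$$

Let $\beta_n^W$ be the type II error when data from $Q$ are first passed through $W$.

**Lemma A.4.** *Let $(a,b)$ be a convex combination of finitely many pairs, each of which is the cost pair of arbitrarily long pieces. For every $\epsilon>0$ and infinitely many $n$, every test satisfies*

$$e^{n(a+\epsilon)}\alpha_n+e^{n(b+\epsilon)}\beta_n^W\ge1.$$

*Proof.* Draw $v$ pieces independently, with lengths $\ell_i$ and costs $(a_i,b_i)$. Between the end $x$ of one piece and the start $y$ of the next, insert $N-1$ points. Give them the density equal to the product of $\tilde q$ along the connecting path, divided by $\tilde q^{(N)}(x,y)$.

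This density is at most $1/c$. It is also at most $1/c$ times the product of $q$ along the path. Since $\pi\le1/c$ at the start of each piece, the resulting density $R$, of total length $n$, satisfies

$$RW\le c^{-v}e^{\sum a_i\ell_i},\qquad R\le c^{-2v}e^{\sum b_i\ell_i}q_n.$$

Fix one long piece for each pair, and repeat these pieces so that their shares of the length approach the given weights. Then $RW\le e^{n(a+\epsilon)}$ and $RW\le e^{n(b+\epsilon)}q_nW$. Integrate $\phi_n$ against the first bound and $1-\phi_n$ against the second. ∎

**Lemma A.5.** *If $E_0(\rho)<\infty$, there are $a_\rho,b_\rho\ge0$ with $b_\rho+\rho a_\rho\le E_0(\rho)$ and the following property. Given $\epsilon>0$, if $\lambda(\Sigma\setminus K)$ is small enough, then for every $W$ there are arbitrarily long pieces with costs $(a_\rho+\epsilon,b_\rho+\epsilon)$.*

*Proof.* Take $\ell$ along a subsequence attaining the lower limit in $E_0(\rho)$. The slice $\{e^i\le q_\ell<e^{i+1}\}$, $i\in\mathbb Z$, contributes at most $\min\{e^{s(i+1)},e^{-(1-s)i}\}$ to $Z_\ell$. So $O(\ell)$ slices carry half of $Z_\ell$, and one slice $S$ has $\int_Sq_\ell^s\ge Z_\ell/O(\ell)$.

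Write $\lambda^\ell(S)=e^{-\ell a}$ and $Q(S)=e^{-\ell b}$. Hölder's inequality gives $b+\rho a\le E_0(\rho)+o(1)$. Pass to a subsequence on which $(a,b)\to(a_\rho,b_\rho)$. The uniform density $R$ on $S$ satisfies $R\le e^{\ell a}$ and $R\le e^{1+\ell b}q_\ell$, and it is concentrated on $\Sigma^\ell$.

Fix a small $\epsilon'>0$. Under $R$, the first $\lceil\epsilon'\ell\rceil$ coordinates all miss $K$ with probability at most $e^{\ell a}\lambda(\Sigma\setminus K)^{\epsilon'\ell}$. This is below $1/4$ for large $\ell$ if $\lambda(\Sigma\setminus K)$ is small enough. The same holds for the last $\lceil\epsilon'\ell\rceil$ coordinates. Hence there are an index $i$ in the first group and an index $i'$ in the last with $R(X_i,X_{i'}\in K)\ge1/(2\ell^2)$.

Condition on this event and keep the coordinates $i,\dots,i'$. By stationarity, both density bounds persist up to the factor $2\ell^2$, and the new length is at least $(1-2\epsilon')\ell$. A constant bound on a density is preserved by $W$. For small $\epsilon'$ and large $\ell$, this is the required piece. ∎

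**Lemma A.6.** *Suppose $\gamma<\infty$. Divide $[0,1]$ into $m$ equal dyadic cells. Let $\epsilon>0$, $0<2\zeta<\min\{1/m,\lambda(\Sigma)\}$ and $\lambda(\Sigma\setminus K)\le\zeta$. There is a $\lambda$-preserving $W$ that admits arbitrarily long pieces with costs $(\epsilon,\gamma+2\epsilon)$, and that satisfies $\int_CW(x,C^c)\,dx\le2\zeta$ for every cell $C$.*

*Proof.* By the definition of $\gamma$, for each $i\ge1$ there are $k_i\ge i$ and $A_i\subset\Sigma$ with

$$\lambda(A_i)\le2^{-i}\zeta,\qquad Q(X_1,\dots,X_{k_i}\in A_i)\ge e^{-k_i(\gamma+\epsilon)}.$$

Let $A=(\Sigma\setminus K)\cup\bigcup_iA_i$. Then $\lambda(A)\le2\zeta$ and $\pi(A)<1$.

Let $v_l$ be the probability that $X_2,\dots,X_{l+1}\in A$ while $X_1,X_{l+2}\notin A$. Stationarity and ergodicity give

$$Q(X_1,\dots,X_k\in A)=\sum_{l\ge k}(l-k+1)v_l.$$

Therefore $v_l\ge e^{-l(\gamma+2\epsilon)}$ for infinitely many $l$. Conditioning $q_{l+2}$ on this event gives a piece $R\le e^{l(\gamma+2\epsilon)}q_{l+2}$.

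Enlarge $A$ to a set $A'$ that meets every cell in measure exactly $2\zeta$. Let $W(x,\cdot)$ be uniform on $[0,1]$ for $x\in A'$, and uniform on the cell of $x$ otherwise. This kernel preserves $\lambda$ and satisfies the stated bound. It turns the $l$ interior coordinates of the piece into independent uniform variables. Hence $RW\le m^2$, which is below $e^{\epsilon l}$ for large $l$. ∎

*Proof of part 3.* The function $E^\circ(\cdot,Q)$ is finite and convex on $(0,\infty)$, hence continuous. Let $\mathcal K$ be the convex hull of $(0,\gamma)$ and the points $(a_\rho,b_\rho)$, plus the nonnegative quadrant.

For every $\eta_1>0$, the point $(\eta_1,E^\circ(\eta_1,Q))$ lies in the closure of $\mathcal K$. Otherwise a linear functional with nonnegative coefficients separates the two strictly, and after a small perturbation both coefficients are positive. For some $\rho>0$ we would then have

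$$E^\circ(\eta_1,Q)+\rho\eta_1<\inf_{\mathcal K}(b+\rho a)\le\min\{E_0(\rho),\gamma\},$$

contrary to the definition of $E^\circ$.

Fix $E>E^\circ(\eta,Q)$. Taking $\eta_1$ slightly below $\eta$, we obtain a finite convex combination $(a,b)$ of the generating points, and an $\epsilon>0$, with $a+3\epsilon<\eta$ and $b+3\epsilon<E$. Define

$$O_{n_0}=\{\sigma:\ \mathbb E_{Q^\sigma}(1-\phi_n)>e^{-nE}\text{ for some }n\ge n_0\}.$$

This set is open, because the relabeled density depends continuously on $\sigma$ in $L^1$. We show that it is dense. Since $Q$ may be replaced by any of its relabelings, it suffices to meet each basic neighborhood of the identity. Such a neighborhood requires $\lambda(\sigma C\,\triangle\,C)<\epsilon_0$ for each of $m$ equal dyadic cells $C$.

Take $\zeta<\epsilon_0/4$ small enough for Lemma A.6 and for the finitely many uses of Lemma A.5. Take $K$ from Lemma A.3 and $W$ from Lemma A.6. By Lemma A.4 and $J^P(\phi)\ge\eta$, there is $n\ge n_0$ with $\beta_n^W>e^{-nE}$.

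We now approximate $W$ by relabelings, following [14]. By cutting and translating intervals, construct $\sigma_d$ such that

$$\lambda(B\cap\sigma_d^{-1}B')=\int_BW(x,B')\,dx$$

for all dyadic intervals $B,B'$ of order $d$. For dyadic step functions $f,\psi$ on $[0,1]^n$ and large $d$,

$$\int f(x)\,\psi(\sigma_dx_1,\dots,\sigma_dx_n)\,dx=\int(fW)\,\psi.$$

Both sides are bounded by $\|f\|_2\|\psi\|_2$ and by $\|f\|_1\|\psi\|_\infty$. So their difference tends to zero for every $f\in L^1$ and every bounded $\psi$. Taking $f=q_n$ and $\psi=1-\phi_n$ shows that $\sigma_d\in O_{n_0}$ for large $d$. Also $\lambda(\sigma_dC\,\triangle\,C)\le4\zeta<\epsilon_0$ for every cell $C$. Thus $O_{n_0}$ is dense.

Intersect these sets over all $n_0$ and all rational $E>E^\circ(\eta,Q)$. Baire's theorem gives part 3. ∎

*Proof of part 1.* Let $\eta'>\eta$, and reject when $q_n^s/Z_n\ge e^{n\eta'}$. By Markov's inequality and (8), the two exponents are at least $\eta'$ and $E_0(\rho)-\rho\eta'$. Letting $\eta'\downarrow\eta$ proves "$\ge$".

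Conversely, suppose that $E=\sup_\rho[E_0(\rho)-\rho\eta]$ is finite, and let $J^P(\phi)>\eta$. Repeat the separation argument without the point $(0,\gamma)$. For every $\epsilon>0$, it gives a finite convex combination $(a,b)$ of the points $(a_\rho,b_\rho)$ with $a\le\eta+\epsilon$ and $b\le E+\epsilon$. Apply Lemmas A.3–A.5 with $W$ equal to the identity. If $\eta+3\epsilon<J^P(\phi)$, they give $I^Q(\phi)\le E+3\epsilon$. Let $\epsilon\downarrow0$. ∎
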